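\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\lle}{\preccurlyeq}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

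\title[Lipschitz constants of networks with heavy-tailed weights]{Phase transitions for the Lipschitz constant of random neural networks with heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At Gaussian He initialization, a ReLU network with $d$ inputs, width $N\ge d$ and fixed depth $L$ has Lipschitz constant $\sqrt d$, up to logarithmic factors. We determine the Lipschitz constant when the weights have the same variance but a symmetric power-law density with tail index $\alpha>2$. For every fixed $L\ge2$ and arbitrary biases it equals
\[
\sqrt d\cdot\max\bigl\{1,\,d^{1/\alpha}N^{1/\alpha-1/2}\bigr\}\cdot\max\bigl\{1,\,d^{1/2}N^{2/\alpha-1}\bigr\}^{\lfloor (L-2)/3\rfloor}
\]
up to a power of $\ln N$, whenever $\ln^2N\le d\le N$. For $\alpha<4$ there are thus two phase transitions. The Gaussian order is lost at $d=N^{\alpha/2-1}$. Beyond $d=N^{2-4/\alpha}$, the Lipschitz constant gains a power of the width with every third layer, although the gradient at any fixed input is still $O(\sqrt d)$. Clipping $o(N)$ of the weights restores the Gaussian upper bound, up to logarithmic factors, for every symmetric law of finite variance.
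\end{abstract}

\maketitle

\section{Introduction}

The largest effect that a small input perturbation can have on a neural network $\Phi:\RR^d\to\RR$ is measured by
\[
\lip(\Phi):=\sup_{x\ne y}\frac{|\Phi(x)-\Phi(y)|}{\nm{x-y}_2}.
\]
Geuchen, St\"oger, Telaar and Voigtlaender \cite{GSTV} studied this quantity for ReLU networks at a variant of the He initialization \cite{He}. At fixed depth, they proved that it has order $\sqrt d$ up to a logarithm of the width. This is also the size of the gradient at a single input, so in their model the worst input is hardly worse than a typical one.

That model allows very general biases but requires Gaussian weights. Weights of trained fully connected networks often have heavier tails \cite{Fortuin}, and matrices with power-law entries of tail index between $2$ and $4$ are used to model their spectra \cite{MM}. Such weights have finite variance. The He scaling therefore applies to them, and it controls the gradient at a fixed input as before. We ask whether it also controls the worst input.

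We answer this question at every fixed depth. Our contributions are the following.
\begin{enumerate}
\item We prove an upper bound on $\lip(\Phi)$ for every symmetric weight distribution of finite variance, in terms of its tail index.
\item For power-law densities we prove a lower bound that matches it up to logarithmic factors. The two bounds reveal three phases. In the first, the Gaussian order persists. In the second, the Lipschitz constant is larger by a power of the width that is the same at all depths $L\ge2$. In the third, this power grows linearly with the depth.
\item We show that the growth is caused by a vanishing fraction of the weights, and that clipping them removes it.
\end{enumerate}

The third phase comes from a cycle of three weight matrices. The largest entries of a hidden matrix have size $N^{2/\alpha-1/2}$, and such an entry amplifies a perturbation located at one particular neuron. The next matrix spreads the perturbation over a whole layer. The third matrix must collect it in the neuron where the next large weight starts. At a typical input only a fraction $N^{-1/2}$ arrives there. The input controls the activation pattern of the intermediate layer, however, and a good choice raises this fraction to $\sqrt{d/N}$. One cycle then gains the factor $\sqrt d\,N^{2/\alpha-1}$. We prove that a single input can run all cycles at once, and that no other mechanism does better.

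Section~\ref{sec:background} specifies the model and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects the tools that we quote. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{Related work}

For Gaussian weights, upper bounds on Lipschitz constants appear in \cite{BGW,NMM}, and two-sided bounds in \cite{GSTV}. Dirksen, Finke, Geuchen, St\"oger and Voigtlaender \cite{DFGSV} then found the exact order $\sqrt{d\ln(\ee L)}$ for networks without biases and with $N\gtrsim dL^6\ln(\ee L)$. Gaussian $\tanh$ networks are treated in \cite{DFZ}. For non-Gaussian weights with finite moments, Hanin and Nica \cite{HN} describe the Jacobian at one fixed input. We know of no earlier determination of the global Lipschitz constant for heavy-tailed weights.

For a single matrix with comparable dimensions, the role of the fourth moment is classical. If it is finite, the spectral norm behaves as in the Gaussian case \cite{YBK}. For tail index below $4$, the norm is governed by the largest entry \cite{ABP}. Changing a small part of a matrix with finite-variance entries regularizes its norm \cite{RebV}. These facts do not determine $\lip(\Phi)$; see Remark~\ref{rem:product}.

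We borrow several ideas. From \cite{GSTV} we take the use of activation patterns to reduce the supremum over all inputs to a finite maximum. The reduction of the lower bound to zero biases is from \cite{DFGSV}, where Sudakov's inequality is also used to find steep inputs. Splitting a Rademacher sum into its largest terms and a sub-gaussian remainder goes back to Montgomery-Smith \cite{MS}. Coordinate boxes were used for heavy-tailed matrices by Rebrova and Tikhomirov \cite{RT}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The closed Euclidean unit ball is $\BB$, the spectral norm of a matrix is $\nm{W}$, and $\one_S$ is the indicator vector of a set $S$. Inequalities between vectors are meant coordinatewise. The diagonal matrix $\Delta(z)$ has $i$-th entry $1$ if $z_i>0$ and $0$ otherwise. Throughout,
\[
\Lambda:=\ln^2N,\qquad r:=\sqrt{d/N}.
\]
The depth $L$ is fixed and $N$ is large. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $N\to\infty$, uniformly in $1\le d\le N$. We write $X\lle Y$ if $X\le(\ln N)^CY$ for large $N$, with an exponent $C$ that depends only on $L$.

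\section{Background}\label{sec:background}

We use the architecture and scaling of \cite{GSTV}.

\begin{assumption}\label{ass:1}
Let $1\le d\le N$ and
\[
\Phi=V^{(L)}\circ\relu\circ V^{(L-1)}\circ\dots\circ\relu\circ V^{(0)},\qquad V^{(\ell)}(x)=W^{(\ell)}x+b^{(\ell)},
\]
where $W^{(0)}\in\RR^{N\times d}$, $W^{(1)},\dots,W^{(L-1)}\in\RR^{N\times N}$ and $W^{(L)}\in\RR^{1\times N}$. Let $\xi$ be a fixed symmetric random variable with $\EE\xi^2=1$. All weights are independent. The entries of $W^{(0)},\dots,W^{(L-1)}$ are distributed as $\sqrt{2/N}\,\xi$, and those of $W^{(L)}$ as $\xi$. The biases are independent of the weights and otherwise arbitrary.
\end{assumption}

By conditioning, we treat the biases as deterministic. The lower bound requires that large weights actually occur.

\begin{assumption}\label{ass:2}
Assumption~\ref{ass:1} holds, and for some $\alpha>2$ and $K\ge1$ the variable $\xi$ has a density $f$ with
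\[
K^{-1}(1+|t|)^{-\alpha-1}\le f(t)\le K(1+|t|)^{-\alpha-1}\qquad\text{for all }t\in\RR.
\]
\end{assumption}

The standard example is Student's $t$-distribution with $\alpha$ degrees of freedom, scaled to variance one.

\section{Main results}\label{sec:main}

For $\alpha\ge2$ define
\[
\kappa_0:=\max\Bigl\{1,\frac{(dN)^{1/\alpha}}{\sqrt N}\Bigr\},\qquad
\kappa:=\max\bigl\{1,\sqrt d\,N^{2/\alpha-1}\bigr\},
\]
and
\[
M_0:=M_1:=1,\qquad M_\ell:=\kappa_0\,\kappa^{\lfloor(\ell-2)/3\rfloor}\quad\text{for }\ell\ge2.
\]
Since $d\le N$, we have $1\le\kappa\le\kappa_0\le\sqrt d$. Consequently,
\begin{equation}\label{eq:M}
M_\ell\le M_{\ell+1}\le\sqrt d\,M_\ell\quad\text{and}\quad\kappa M_\ell\le M_{\ell+3}\qquad\text{for all }\ell\ge0.
\end{equation}

\subsection{Matching bounds}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:1} hold, and suppose that $\PP(|\xi|>t)\le Kt^{-\alpha}$ for all $t>0$, where $\alpha\ge2$. Then, with a constant $C$ depending only on $L$, w.h.p.
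\[
\lip(\Phi)\le(\ln N)^C\,\sqrt d\,M_L.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:2} hold and let $\varepsilon>0$. There are $c,N_0>0$, depending only on $\alpha,K,L,\varepsilon$, such that for $N\ge N_0$ and $\ln^2N\le d\le N$,
\[
\lip(\Phi)\ge c\,\sqrt d\,M_L
\]
with probability at least $1-\varepsilon$.
\end{theorem}

Taking logarithms in the two theorems gives the phase diagram.

\begin{corollary}\label{cor:phases}
Let Assumption~\ref{ass:2} hold, let $L\ge2$, and let $d=\lfloor N^\gamma\rfloor$ with $0<\gamma\le1$. Then, in probability as $N\to\infty$,
\[
\frac{\ln\lip(\Phi)}{\ln N}\longrightarrow
\frac\gamma2+\Bigl(\frac{1+\gamma}\alpha-\frac12\Bigr)_+
+\Bigl\lfloor\frac{L-2}3\Bigr\rfloor\Bigl(\frac\gamma2+\frac2\alpha-1\Bigr)_+ .
\]
For $L=1$ the limit is $\gamma/2$.
\end{corollary}

Thus shallow networks always have the Gaussian exponent, and so do deep networks if $\alpha\ge4$. For $2<\alpha<4$, the second term is positive when $\gamma>\alpha/2-1$, and the coefficient of the depth is positive when $\gamma>2-4/\alpha$. For example, with three degrees of freedom, Student weights have their transitions at $d=N^{1/2}$ and $d=N^{2/3}$.

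Theorem~\ref{thm:upper} always applies with $\alpha=2$. Finite variance alone therefore gives
\[
\lip(\Phi)\lle d^{\frac12\lfloor(L+4)/3\rfloor}\quad\text{w.h.p.},
\]
a bound in which the width enters only logarithmically. Letting $\alpha\downarrow2$ in Corollary~\ref{cor:phases} shows that the exponent of $d$ is optimal for this class of distributions.

\subsection{Clipped weights}

\begin{theorem}\label{thm:clip}
Let Assumption~\ref{ass:1} hold. Let $\Phi_{\mathrm{clip}}$ arise from $\Phi$ by projecting every entry of $W^{(0)},\dots,W^{(L-1)}$ onto $[-1,1]$. Then, with a constant $C$ depending only on $L$, w.h.p.
\[
\lip(\Phi_{\mathrm{clip}})\le(\ln N)^C\sqrt d.
\]
\end{theorem}

The expected number of altered weights is at most $LN^2\,\PP(\xi^2>N/2)=o(N)$.

\begin{remark}\label{rem:product}
We compare our result with bounds based on spectral norms. For arbitrary hidden weights and a Gaussian output layer, \cite[Proposition~5.9]{GSTV} bounds $\lip(\Phi)$ by $\sqrt d\prod_{\ell<L}\nm{W^{(\ell)}}$, up to a logarithm. At fixed depth this is sufficient for light tails. For $\alpha<4$, however, each square matrix has norm of order $N^{2/\alpha-1/2}$ \cite{ABP}. The product then grows with the depth in all three phases, so it detects neither transition. Even for $d=N$ it is far too large: the true order is $\sqrt N\,(N^{2/\alpha-1/2})^{\lfloor(L+1)/3\rfloor}$, so only every third factor is attained.
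\end{remark}

\begin{remark}
Two further comparisons are raised in \cite{GSTV}. The first, after Proposition~6.6 there, asks whether the gradient estimate at a fixed input extends to all inputs. The second, in Section~4.5 there, concerns the network $\widetilde\Phi$ obtained by deleting all ReLUs. Under Assumption~\ref{ass:1}, a hidden matrix satisfies $\EE\nm{Wu}_2^2=2\nm{u}_2^2$ for fixed $u$. Conditioning layer by layer shows that the product in \eqref{eq:grad} below has mean squared norm at most $2^Ld$ for each fixed $x$, and that $\EE\lip(\widetilde\Phi)^2=2^Ld$. In the third phase, $\lip(\Phi)$ therefore exceeds both the pointwise gradient and $\lip(\widetilde\Phi)$ by a power of $N$ that grows linearly in $L$. For wide Gaussian networks without biases, the gap to the pointwise gradient is only $\sqrt{\ln(\ee L)}$ \cite{DFGSV}.
\end{remark}

All results concern fixed $L$. We do not determine the logarithmic factors, and the steep inputs that we construct may occupy very thin regions.

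\section{Technical preliminaries}\label{sec:prelim}

\subsection{Gradients and activation patterns}

Put $x^{(0)}=x$, $x^{(\ell+1)}=\relu(V^{(\ell)}(x^{(\ell)}))$ and $D^{(\ell)}(x)=\Delta(V^{(\ell)}(x^{(\ell)}))$. By \cite[Equation~(4.2)]{GSTV}, every ReLU network satisfies
\begin{equation}\label{eq:grad}
\lip(\Phi)\le\sup_{x\in\RR^d}\nm{W^{(L)}D^{(L-1)}(x)W^{(L-1)}\cdots D^{(0)}(x)W^{(0)}}_2.
\end{equation}
By \cite[Lemma~5.7]{GSTV}, the tuple $(D^{(0)}(x),\dots,D^{(L-1)}(x))$ takes at most $(\ee N/(d+1))^{L(d+1)}$ values if $N>d+2$. If $N\le d+2$, it takes at most $2^{L(d+2)}$ values.

\subsection{Reduction to finite sets of vectors}\label{sec:finite}

Call $v\in\RR^n$ \emph{flat} if $|v|=\one_S/\sqrt{|S|}$ for a nonempty set $S\subseteq[n]$. For $y\in\RR^n$, the $s$-th largest of the numbers $|y_k|$ is at most $s^{-1/2}\max_{v\text{ flat}}\langle y,v\rangle$. Summing the squares gives the first of the following statements, and the second follows by duality:
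\begin{equation}\label{eq:flat}
\nm{y}_2\le\sqrt{1+\ln n}\,\max_{v\text{ flat}}\langle y,v\rangle,
\qquad
\BB\subseteq\sqrt{1+\ln n}\;\mathrm{conv}\{v:v\text{ flat}\}.
\end{equation}

It is convenient to treat the output layer like a hidden one. Put $G^{(\ell)}=W^{(\ell)}$ for $\ell<L$. Let $G^{(L)}$ be a further independent $N\times N$ matrix with entries distributed as $\sqrt{2/N}\,\xi$. We realize $W^{(L)}$ as $\sqrt{N/2}$ times row $\iota$ of $G^{(L)}$, where $\iota$ is uniform on $[N]$ and independent of all these matrices. Set $D^{(L)}(x)=I$. For $0\le\ell\le L+1$ and $\emptyset\ne S\subseteq[d]$, define
\[
\cT^{(\ell)}_S:=\bigl\{D^{(\ell-1)}(x)G^{(\ell-1)}\cdots D^{(0)}(x)G^{(0)}v:\ x\in\RR^d,\ v\text{ flat with support }S\bigr\}
\]
and $\cT^{(\ell)}:=\bigcup_S\cT_S^{(\ell)}$. These sets depend only on $G^{(0)},\dots,G^{(\ell-1)}$. There are fewer than $3^d$ flat vectors, so the pattern count, \eqref{eq:grad} and \eqref{eq:flat} give
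\begin{equation}\label{eq:reduction}
|\cT^{(\ell)}|\le\ee^{d\Lambda},\qquad
\lip(\Phi)\lle\sqrt N\max_{u\in\cT^{(L+1)}}|u_\iota|.
\end{equation}
Finally, if $y\in\RR^N$ is independent of $\iota$, Markov's inequality shows that w.h.p.
\begin{equation}\label{eq:iota}
\sqrt N\,|y_\iota|\lle\nm{y}_2.
\end{equation}

\subsection{Probabilistic tools}

Besides the inequalities of Chernoff, Hoeffding and Paley--Zygmund, we use three standard facts.
\begin{enumerate}
\item[(F1)] Let $W\in\RR^{N\times n}$, $n\le N$, have independent centered entries that are bounded by $1$ and have variance at most $2/N$. The matrix Bernstein inequality \cite[Theorem~1.6]{Tropp} gives $\PP(\nm W\ge t)\le2N\exp(-t^2/(4+2t/3))$. In particular, $\nm W\le\Lambda$ w.h.p.
\item[(F2)] If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(CK)^k$, with an absolute constant $C$ \cite[Theorem~1.1]{RV}.
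\item[(F3)] Let $(X_1,\dots,X_n)$ be a centered Gaussian vector and $X^*=\max_i|X_i|$. If $\EE(X_i-X_j)^2\ge\sigma^2$ for all $i\ne j$, then $\EE X^*\ge c\sigma\sqrt{\ln n}$ (Sudakov's inequality). Moreover, $\mathrm{Var}\,X^*\le\max_i\EE X_i^2$. Both facts can be found in \cite{BLM}. By Anderson's inequality \cite{And}, $\PP(\max_i|X_i+m_i|\le t)\le\PP(X^*\le t)$ for all real $m_1,\dots,m_n$.
\end{enumerate}

\section{Proof of the upper bound}\label{sec:upper}

For nonnegative vectors $h$ and $\lambda$, define the box and the ellipsoid
\[
Q(h):=\{u:|u|\le h\},\qquad\cE(\lambda):=\{(\lambda_kv_k)_k:v\in\BB\}.
\]
We will enclose $\cT^{(\ell)}$ in the sum of a box, a ball and an ellipsoid. Each of these sets is mapped into itself by every $D^{(\ell)}(x)$. A weight matrix turns a box into a box plus a ball, a ball into a ball plus an ellipsoid, and an ellipsoid into a box plus a ball. Only a full passage from box to ball to ellipsoid and back costs a factor $\kappa$.

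For $W\in\RR^{N\times n}$ and $h\ge0$, define vectors in $\RR^N$ by
\[
(W*h)_i:=\max_k|W_{ik}|h_k,\qquad h^W_i:=\frac{\nm h_2}{\sqrt N}+(W*h)_i.
\]
The map $h\mapsto h^W$ is monotone and positively homogeneous. In the lemmas of this section, all data other than $W$ are deterministic, and the probability estimates are uniform in these data. We apply the lemmas conditionally on the preceding layers.

\subsection{A decomposition lemma}

\begin{lemma}\label{lem:key}
Let $m,n\le N$, and let $W\in\RR^{N\times n}$ have independent symmetric entries of variance at most $2/N$. Let $\rho\in\RR^n$ be nonnegative with $\nm\rho_2\le R$. For every nonempty $S\subseteq[m]$, let a vector $h_S$ and a finite nonempty set $\cU_S\subseteq Q(h_S)$ be given, with
\[
0\le h_S\le\rho/\sqrt{|S|}\qquad\text{and}\qquad\nm{h_S}_2^2\,\ln|\cU_S|\le\Lambda R^2.
\]
Then w.h.p., simultaneously for all $S$,
\[
W\cU_S\subseteq5\Lambda\Bigl(Q(h_S^W)+\frac R{\sqrt N}\,\BB\Bigr).
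\]
\end{lemma}

\begin{proof}
We may assume that all $h_S$ are nonzero. We first record an elementary estimate. If $Z_1,\dots,Z_N\ge0$ are independent with $\PP(Z_i>t)\le6\ee^{-t}$, then $\EE\exp((Z_i-\Lambda)_+/2)\le1+6\ee^{-\Lambda}$. Since $Z_i\le2(Z_i-\Lambda)$ whenever $Z_i>2\Lambda$, Markov's inequality gives
\begin{equation}\label{eq:excess}
\PP\Bigl(\sum_{i:\,Z_i>2\Lambda}Z_i>2t\Bigr)\le2\ee^{-t/2}.
\end{equation}

\emph{Step 1: the largest terms of a row.} Fix a nonzero $h\ge0$ and a row $i$. Let $a_1\ge a_2\ge\cdots$ be the numbers $|W_{ik}|h_k$ in decreasing order, followed by zeros. Let $\nu_i(h)$ be the least integer $\nu\ge0$ such that
\[
a_{\nu+j}^2\le\frac{8\nm h_2^2}{Nj}\qquad\text{for all }j\ge1.
\]
Let $I_i(h)$ consist of the indices of the $\nu_i(h)$ largest terms, with ties broken by the index. This set depends only on the absolute values in row $i$, and
\begin{equation}\label{eq:rest}
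\sum_{k\notin I_i(h)}W_{ik}^2h_k^2\le\frac{8(1+\ln N)\nm h_2^2}N\le\frac{\Lambda\nm h_2^2}N.
\end{equation}
The number of $k$ with $W_{ik}^2h_k^2>8\nm h_2^2/(Nj)$ is a sum of independent indicators with mean at most $j/4$. If $\nu_i(h)>t$ for an integer $t\ge0$, this number is at least $t+j$ for some $j$. Hence
\[
\PP(\nu_i(h)>t)\le\sum_{j\ge1}\exp\bigl((\ee-1)j/4-t-j\bigr)\le2\ee^{-t}.
\]
For real $t$ the bound $6\ee^{-t}$ follows. Now apply \eqref{eq:excess} with $t=|S|\Lambda$, and note that
\begin{equation}\label{eq:union}
\sum_S\ee^{-|S|\Lambda/2}\le\sum_{s\ge1}(N\ee^{-\Lambda/2})^s=o(1).
\end{equation}
We conclude that w.h.p.
\begin{equation}\label{eq:nu}
\max_i\nu_i(\rho)\le\Lambda,\qquad\sum_{i:\,\nu_i(h_S)>2\Lambda}\nu_i(h_S)\le2|S|\Lambda\quad\text{for all }S.
\end{equation}
For $u\in\cU_S$, write $(Wu)_i=H_i+T_i$, where $H_i$ is the sum over $k\in I_i(h_S)$ and $T_i$ is the remainder.

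\emph{Step 2: the sums $H_i$.} Assume \eqref{eq:nu}. If $\nu_i(h_S)\le2\Lambda$, then $|H_i|\le2\Lambda(h_S^W)_i$. In the other rows, split off the at most $\Lambda$ indices in $I_i(\rho)$. To the remaining indices apply the Cauchy--Schwarz inequality, the bound $h_S\le\rho/\sqrt{|S|}$, and \eqref{eq:rest} for $\rho$. This gives
\[
|H_i|\le\Lambda(h_S^W)_i+\Bigl(\nu_i(h_S)\frac{\Lambda R^2}{N|S|}\Bigr)^{1/2}.
\]
By \eqref{eq:nu}, the squares of the last terms sum to at most $2\Lambda^2R^2/N$ over these rows.

\emph{Step 3: the sums $T_i$.} Condition on the absolute values of all entries of $W$. The $T_i$ are then independent Rademacher sums. By \eqref{eq:rest} and Hoeffding's inequality, $Z_i:=NT_i^2/(2\Lambda\nm{h_S}_2^2)$ satisfies $\PP(Z_i>t)\le2\ee^{-t}$. Rows with $Z_i\le2\Lambda$ satisfy $|T_i|\le2\Lambda(h_S^W)_i$. For the other rows, use \eqref{eq:excess} with $t=|S|\Lambda+2\ln|\cU_S|$. By \eqref{eq:union}, w.h.p.\ for all $S$ and all $u\in\cU_S$,
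\[
\sum_{i:\,Z_i>2\Lambda}T_i^2\le\frac{2\Lambda\nm{h_S}_2^2}N\bigl(2|S|\Lambda+4\ln|\cU_S|\bigr)\le\frac{12\Lambda^2R^2}N.
\]
Here we used $|S|\,\nm{h_S}_2^2\le R^2$. Adding the two parts proves the claim, since $\sqrt2+\sqrt{12}<5$.
\end{proof}

\subsection{Bounded weights}

Call a collection of nonnegative vectors $(h_S)_{\emptyset\ne S\subseteq[d]}$ a \emph{profile system} if there is a vector $\rho$ such that, uniformly in $S$,
\[
h_S\le\rho/\sqrt{|S|},\qquad\nm{h_S}_2\lle1,\qquad\nm\rho_2\lle\sqrt d.
\]
The vectors $\one_S/\sqrt{|S|}$ form a profile system, with $\rho=\one_{[d]}$.

\begin{lemma}\label{lem:system}
Let $W$ be as in Lemma~\ref{lem:key}, let $(h_S)$ be a profile system in $\RR^n$, and let each $\cU_S\subseteq Q(h_S)$ have at most $\ee^{d\Lambda}$ elements. Then w.h.p.
\[
W\cU_S\subseteq Q(5\Lambda h_S^W)+\beta\BB\quad\text{for all }S,\qquad\text{with }\beta\lle r.
\]
If the entries of $W$ are bounded by $1$, then w.h.p.\ $(5\Lambda h_S^W)$ is again a profile system.
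\end{lemma}

\begin{proof}
The inclusion is Lemma~\ref{lem:key} with $R=\nm\rho_2+\sqrt d\max_S\nm{h_S}_2$. For bounded entries, (F1) shows that w.h.p.\ every column of $W$ has norm at most $\Lambda$. Then $\nm{h^W}_2\le(1+\Lambda)\nm h_2$ holds for all $h\ge0$ at once. Moreover, $h_S^W\le\rho^W/\sqrt{|S|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Clip the entries of $G^{(L)}$ as well. This leaves row $\iota$ unchanged w.h.p., because $N\,\PP(\xi^2>N/2)\to0$. Form the sets of Section~\ref{sec:finite} with the clipped matrices. We claim that for each $\ell\le L+1$, w.h.p.
\[
\cT_S^{(\ell)}\subseteq Q(h_S)+\beta\BB\quad\text{for all }S,
\]
where $\beta\lle r$ and $(h_S)$ is a profile system determined by the first $\ell$ matrices.

This is clear for $\ell=0$. For the induction step, fix a decomposition of each element of $\cT_S^{(\ell)}$. By \eqref{eq:reduction}, there are at most $\ee^{d\Lambda}$ box components, so Lemma~\ref{lem:system} applies to them. The ball components are handled by (F1).

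For $\ell=L+1$ we get $|u_\iota|\le\rho_\iota+\beta$ for all $u\in\cT^{(L+1)}$. The theorem now follows from \eqref{eq:reduction} and \eqref{eq:iota}.
\end{proof}

\subsection{Unbounded weights}

Assume the hypothesis of Theorem~\ref{thm:upper}. With high probability, none of the at most $(L+1)N^2$ copies of $\xi$ exceeds $N^2$ in absolute value. We may thus replace $\xi$ by zero on $\{|\xi|>N^2\}$. After this change, $\xi$ is symmetric, $\EE\xi^2\le1$, and $\EE|\xi|^\alpha\le1+2\alpha K\ln N$.

Let $W\in\RR^{N\times n}$, $n\le N$, have independent entries distributed as $\sqrt{2/N}\,\xi$. For fixed $g\ge0$, Jensen's inequality gives $\EE(W*g)_i^2\le\frac2N(\EE|\xi|^\alpha)^{2/\alpha}\nm g_\alpha^2$. Also, $\nm{W*\one_{[n]}}_q^q\le\sum_{i,k}|W_{ik}|^q$ for $q\in\{2,\alpha\}$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:star}
\nm{W*g}_2\lle\nm g_\alpha,\qquad
\nm{W*\one_{[n]}}_2\lle\sqrt n,\qquad
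\nm{W*\one_{[n]}}_\alpha\lle\frac{(nN)^{1/\alpha}}{\sqrt N}.
\end{equation}
Write $W=W_{\le}+W_{>}$, where $W_>$ retains the entries of absolute value larger than $1$.

\begin{lemma}\label{lem:three}
For such a matrix $W$, each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] Given $\cU\subseteq Q(h)$ with $|\cU|\le\ee^{d\Lambda}$, we have $W\cU\subseteq Q(h')+\beta\BB$ with $\nm{h'}_2\lle\nm h_2$ and $\beta\lle r\nm h_2$.
\item[(b)] We have $W_\le\BB\subseteq\Lambda\BB$ and $W_>\BB\subseteq\cE(\lambda')$, with $\nm{\lambda'}_2\lle\sqrt n$ and $\nm{\lambda'}_\alpha\lle(nN)^{1/\alpha}/\sqrt N$.
\item[(c)] Given $\lambda\ge0$, we have $W\cE(\lambda)\subseteq Q(h')+\beta\BB$ with $\nm{h'}_2\lle\nm\lambda_\alpha$ and $\beta\lle\nm\lambda_2/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:key} with $m=1$, $\rho=h$ and $R=\sqrt d\,\nm h_2$. Then use \eqref{eq:star} and $\nm h_\alpha\le\nm h_2$.

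(b) The first inclusion is (F1). An entry of $W_>$ is nonzero with probability at most $2/N$. By Chernoff's inequality, w.h.p.\ every row and column of $W_>$ has at most $\Lambda$ nonzero entries. The $0$--$1$ matrix $A$ marking these entries then has $\nm A\le\Lambda$. Since $|(W_>v)_i|\le(W*\one_{[n]})_i\,(A|v|)_i$, we can take $\lambda'=\Lambda\,W*\one_{[n]}$ and use \eqref{eq:star}.

(c) Let $\cU_S$ consist of the $2^{|S|}$ or fewer vectors $(\lambda_kv_k)_k$ with $v$ flat and supported on $S\subseteq[n]$. Let $h_S$ be their common absolute value. Lemma~\ref{lem:key} applies with $\rho=\lambda$ and $R=\nm\lambda_2$. Since $\nm{h_S}_2\le\nm\lambda_\infty\le\nm\lambda_\alpha$, we have
\[
(h_S^W)_i\le\nm\lambda_\alpha/\sqrt N+(W*\lambda)_i.
\]
The vector on the right does not depend on $S$, and its Euclidean norm is $\lle\nm\lambda_\alpha$ by \eqref{eq:star}. The sum of a box and a ball is convex, so \eqref{eq:flat} extends the inclusion from flat vectors to all $v\in\BB$.
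\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show for $2\le\ell\le L+1$ that w.h.p.
\begin{equation}\label{eq:inv}
\begin{gathered}
\cT^{(\ell)}\subseteq Q(h)+\beta\BB+\cE(\lambda),\\
\nm h_2\lle M_\ell,\qquad\beta\lle rM_{\ell-1},\qquad
\nm\lambda_2\lle\sqrt d\,M_{\ell-2},\qquad\nm\lambda_\alpha\lle\kappa M_{\ell-2},
\end{gathered}
\end{equation}
where $h,\beta,\lambda$ are determined by $G^{(0)},\dots,G^{(\ell-1)}$.

\emph{The first layer.} Apply Lemma~\ref{lem:system} to $G^{(0)}_\le$ and the flat vectors, and Lemma~\ref{lem:three}(b) to $G^{(0)}_>$. We obtain
\[
\cT_S^{(1)}\subseteq Q(h_S)+\beta_1\BB+\cE(\lambda_1),\qquad
\beta_1\lle r,\quad\nm{\lambda_1}_2\lle\sqrt d,\quad\nm{\lambda_1}_\alpha\lle\kappa_0,
\]
with a profile system $(h_S)$. By construction, every $h_S$ is dominated by the vector $g$ with entries $g_i=5\Lambda\bigl(N^{-1/2}+(G^{(0)}*\one_{[d]})_i\bigr)$. By \eqref{eq:star}, $\nm g_\alpha\lle\kappa_0$.

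\emph{The second layer.} Let $W=G^{(1)}$. By Lemma~\ref{lem:system}, $W$ maps the box components of $\cT_S^{(1)}$ into $Q(5\Lambda h_S^W)$ plus a ball of radius $\lle r$. Since
\[
(h_S^W)_i\le\max_{S'}\nm{h_{S'}}_2/\sqrt N+(W*g)_i,
\]
all these boxes lie in a single box, whose defining vector has norm $\lle\kappa_0$ by \eqref{eq:star}. By Lemma~\ref{lem:three}(c), $W\cE(\lambda_1)$ lies in a box and a ball with the same bounds. By Lemma~\ref{lem:three}(b), $\beta_1W\BB$ lies in a ball of radius $\lle r$ plus an ellipsoid $\cE(\lambda)$ with
\[
\nm\lambda_2\lle r\sqrt N=\sqrt d,\qquad\nm\lambda_\alpha\lle rN^{2/\alpha-1/2}\le\kappa.
\]
This proves \eqref{eq:inv} for $\ell=2$.

\emph{Further layers.} Assume \eqref{eq:inv} for some $\ell\le L$. Fix a decomposition of each element of $\cT^{(\ell)}$, and apply the three parts of Lemma~\ref{lem:three} to $G^{(\ell)}$. By \eqref{eq:M}, the new parameters satisfy
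\begin{align*}
\nm{h'}_2&\lle\nm h_2+\nm\lambda_\alpha\lle M_\ell+\kappa M_{\ell-2}\lle M_{\ell+1},\\
\beta'&\lle r\nm h_2+\beta+\nm\lambda_2/\sqrt N\lle rM_\ell,\\
\nm{\lambda'}_2&\lle\beta\sqrt N\lle\sqrt d\,M_{\ell-1},\\
\nm{\lambda'}_\alpha&\lle\beta N^{2/\alpha-1/2}\lle\kappa M_{\ell-1}.
\end{align*}
This is \eqref{eq:inv} for $\ell+1$.

Finally, take $\ell=L+1$. From \eqref{eq:reduction}, \eqref{eq:iota} and \eqref{eq:M}, we get w.h.p.
\[
\lip(\Phi)\lle\sqrt N\,(h_\iota+\beta+\lambda_\iota)\lle M_{L+1}+\sqrt d\,M_L+\sqrt d\,M_{L-1}\lle\sqrt d\,M_L.\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

Throughout this section, Assumption~\ref{ass:2} holds and $\ln^2N\le d\le N$. Positive constants may depend on $\alpha,K,L$ and on the parameters $\theta,\varepsilon\in(0,1)$ of the statement at hand, and $N$ is large in terms of the same quantities. The function $x\mapsto\Phi(tx)/t$ has the same Lipschitz constant as $\Phi$, and as $t\to\infty$ it converges pointwise to the network without biases. We may therefore assume that all biases vanish.

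We start with exponentially many inputs and discard some at each layer, keeping those for which a directional derivative is amplified. The large weights can also amplify the activations, which would destroy the variety of activation patterns needed later. To prevent this, we keep only inputs at which the neurons on both ends of each selected weight are barely active. Such a neuron transmits derivatives in full, while its outgoing weights have no influence on the later activation pattern.

\subsection{Families of vectors under one random layer}

Call a family $(h_x)_{x\in\cX}$ in $\RR^n$ \emph{$\theta$-regular} if $\ee^{\theta d}\le|\cX|<\infty$ and, for all $x\ne y$, both singular values of the $n\times2$ matrix $(h_x,h_y)$ lie in $[\theta,1/\theta]$. In particular, $\theta\le\nm{h_x}_2\le1/\theta$.

We write $\zeta$ for a vector of independent copies of $\xi$. For a constant $p\in(0,1/2]$, the density $f$ is at least $p$ times the standard normal density. We can thus generate $\zeta$ as follows. Put each index into a set $\Gamma$ independently with probability $p$. Draw the coordinates in $\Gamma$ from the standard normal law, and the others from a symmetric law of variance one.

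\begin{lemma}\label{lem:density}
For every unit vector $u$, the density of $\langle\zeta,u\rangle$ is at most $C$. If $(h_x)$ is $\theta$-regular and $x\ne y$, then $(\langle\zeta,h_x\rangle,\langle\zeta,h_y\rangle)$ has a density that is at most $C$ everywhere and at least $c$ on $[-2,2]^2$.
\end{lemma}

\begin{proof}
The upper bounds follow from (F2). Let $\Sigma$ be the Gram matrix of $h_x,h_y$, and $\Sigma_\Gamma$ that of their restrictions to $\Gamma$. The Cauchy--Binet formula gives $0\le\det\Sigma_\Gamma\le\det\Sigma$ and $\EE\det\Sigma_\Gamma=p^2\det\Sigma$. Hence $\det\Sigma_\Gamma\ge p^2\theta^4/2$ with probability at least $p^2/2$. In that case the eigenvalues of $\Sigma_\Gamma$ lie in $[p^2\theta^6/2,\theta^{-2}]$. Given $\Gamma$, the contribution of the other coordinates has norm at most $2/\theta$ with probability at least $1/2$. On these two events, the pair is conditionally Gaussian with bounded mean and covariance $\Sigma_\Gamma$. Its conditional density on $[-2,2]^2$ is then bounded below.
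\end{proof}

\begin{lemma}\label{lem:window}
Let $(h_x)_{x\in\cX}$ be $\theta$-regular, $w=\sqrt{2/N}\,\zeta$ and $N^{-2L}\le\delta\le N^{-2}$. With probability at least $c$, at least $\ee^{\theta d/2}$ elements $x$ satisfy $\langle w,h_x\rangle\in[\delta,2\delta]$.
\end{lemma}

\begin{proof}
Let $Z$ count these elements, and put $\mu=\delta\sqrt N\,|\cX|$. Since $d\ge\ln^2N$, we have $\mu\,\ee^{-\theta d/2}\to\infty$. Lemma~\ref{lem:density} gives $\EE Z\ge c\mu$ and $\EE Z^2\le C(\mu+\mu^2)$. The Paley--Zygmund inequality yields the claim.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $(h_x)_{x\in\cX}$ be $\theta$-regular in $\RR^n$, and let $u_x\in\RR^n$ be arbitrary. Let $W$ have $N$ or $N-1$ independent rows distributed as $\sqrt{2/N}\,\zeta$. There is a constant $\theta'>0$ such that, with probability at least $1-\varepsilon$, some $\cX'\subseteq\cX$ has the following properties.
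\begin{enumerate}
\item The family $(\relu(Wh_x))_{x\in\cX'}$ is $\theta'$-regular.
\item For $x\in\cX'$, all coordinates of $Wh_x$ have absolute value at least $N^{-2}$.
\item For all $x\ne y$ in $\cX'$, at least $\theta'N$ indices $k$ satisfy
\[
(Wh_x)_k\ge N^{-1/2},\qquad(Wh_y)_k<0,\qquad|(Wu_x)_k|\ge\theta'\nm{u_x}_2N^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\ne y$. By Lemma~\ref{lem:density}, a row satisfies the first two conditions in (3) with probability at least $c_0$. It violates the third with probability at most $C\theta'$, which is at most $c_0/2$ for small $\theta'$. By Chernoff's inequality, (3) fails for this pair with probability at most $\ee^{-c_1N}$. Before drawing $W$, reduce $\cX$ to $\lceil\ee^{c_2d}\rceil$ elements, where $c_2=\min\{\theta,c_1/4\}$. As $d\le N$, (3) then holds for all pairs w.h.p.

For a fixed $x$, (2) fails with probability $O(N^{-1/2})$ by Lemma~\ref{lem:density}. Also, $\EE\nm{Wh_x}_2^2\le2/\theta^2$. For a large constant $C_1$, the probability that (2) or $\nm{Wh_x}_2\le C_1$ fails is therefore at most $\varepsilon/4$. By Markov's inequality, with probability at least $1-\varepsilon/2$ both hold for at least half of the remaining elements. Let $\cX'$ consist of these elements.

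Applying (3) to $(x,y)$ and to $(y,x)$ gives
\[
\nm{s\relu(Wh_x)+t\relu(Wh_y)}_2^2\ge\theta'(s^2+t^2)\qquad\text{for all }s,t\in\RR.
\]
Together with the norm bound, this proves (1) after decreasing $\theta'$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $|\cX|\ge\ee^{\theta d}$, and let $y_x\in\RR^N$ and $m_x\in\RR$ for $x\in\cX$. Suppose that any two of the vectors $y_x$ differ by at least $a>0$ in at least $\theta N$ coordinates. With probability at least $1-\varepsilon$, at least $\ee^{cd}$ elements $x$ satisfy
\[
|\langle\zeta,y_x\rangle+m_x|\ge c\,a\sqrt{dN}.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil\ee^{p\theta d/20}\rceil$, and choose $q$ disjoint groups of $q$ elements of $\cX$. Fix one group. Except with probability $q^2\ee^{-p\theta N/8}=o(1)$, the set $\Gamma$ contains at least $p\theta N/2$ of the distinguishing coordinates of each pair in the group. Condition on such a set $\Gamma$ and on the coordinates outside it. The variables in the statement are then shifts of the centered Gaussian variables $X_x=\sum_{k\in\Gamma}\zeta_k(y_x)_k$.

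Let $X^*$ be the maximum of $|X_x|$ over the group. By (F3), $\mu:=\EE X^*\ge c_0a\sqrt{dN}$. Let $\sigma^2$ be the largest variance of an $X_x$ in the group, and put $\eta=\varepsilon/4$. If $\sigma\le\sqrt\eta\,\mu/2$, Chebyshev's inequality gives $\PP(X^*\le\mu/2)\le\eta$. Otherwise, the variable of largest variance alone gives $\PP(X^*\le\eta^{3/2}\mu/2)\le\eta$. By Anderson's inequality, both estimates remain valid after shifting.

Each group thus contains a suitable element with probability at least $1-\varepsilon/2$. By Markov's inequality, at least $q/2$ groups do so with probability at least $1-\varepsilon$.
\end{proof}

\subsection{Barely active neurons}

Fix a unit vector $v\in\RR^d$, and declare at most one neuron in each hidden layer to be \emph{muted}. For $x\in\RR^d$, put $h_x^{(0)}=x$ and $u_x^{(0)}=v$. For $1\le\ell\le L$, define
\[
z_x^{(\ell)}=W^{(\ell-1)}h_x^{(\ell-1)},\qquad
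u_x^{(\ell)}=\Delta(z_x^{(\ell)})\,W^{(\ell-1)}u_x^{(\ell-1)},
\]
and let $h_x^{(\ell)}$ be $\relu(z_x^{(\ell)})$ with the muted coordinate replaced by zero. The muted coordinate of $u_x^{(\ell)}$ is kept.

Let $\delta_\ell=N^{-2(L+1-\ell)}$. Call $x$ \emph{admissible in layer $\ell$} if the muted coordinate of $z_x^{(\ell)}$, if there is one, lies in $[\delta_\ell,2\delta_\ell]$, and all other coordinates have absolute value at least $N^{-2}$.

\begin{lemma}\label{lem:mute}
Suppose that $\nm{W^{(\ell)}}\le N$ for all $\ell<L$. If $x$ is admissible in layers $1,\dots,L$, then $\lip(\Phi)\ge|W^{(L)}u_x^{(L)}|$.
\end{lemma}

\begin{proof}
We show by induction that the true activations satisfy $\nm{x^{(\ell)}-h_x^{(\ell)}}_2\le3\delta_\ell$. This is trivial for $\ell=0$. If it holds for $\ell-1$, the true preactivation in layer $\ell$ is within $3N\delta_{\ell-1}<\delta_\ell$ of $z_x^{(\ell)}$. Muting adds an error of at most $2\delta_\ell$, which completes the induction.

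Every coordinate of $z_x^{(\ell)}$ has absolute value at least $\delta_\ell$. The true preactivations are therefore nonzero and have the same signs as $z_x^{(\ell)}$. Hence $\Phi$ is differentiable at $x$, and its derivative in direction $v$ is $W^{(L)}u_x^{(L)}$.
\end{proof}

The hypothesis on the norms holds w.h.p., since the squared Frobenius norms have mean at most $2N$.

A \emph{$\theta$-configuration at layer $\ell$} consists of a direction $v$, a choice of muted neurons in layers $1,\dots,\ell$, and a set $\cX$ of inputs admissible in these layers, such that $(h_x^{(\ell)})_{x\in\cX}$ is $\theta$-regular. It has \emph{strength} $A$ if $\nm{u_x^{(\ell)}}_2\ge A$ for all $x\in\cX$. It has a \emph{hub $j$ of strength $A>0$} if
\[
(h_x^{(\ell)})_j=0\quad\text{and}\quad|(u_x^{(\ell)})_j|\ge A\qquad\text{for all }x\in\cX.
\]

\subsection{The amplification cycle}

In the next two propositions, $W^{(0)},\dots,W^{(\ell-1)}$ and the given configurations are fixed. We abbreviate $h_x=h_x^{(\ell)}$ and $u_x=u_x^{(\ell)}$. The first proposition passes through a large weight.

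\begin{proposition}\label{prop:jump}
Let $\ell<L$, and let $J$ be a nonempty set of coordinates of layer $\ell$. Suppose that for each $j\in J$ there is a $\theta$-configuration at layer $\ell$ with hub $j$ of strength $A$. With probability at least $1-\varepsilon$ over $W^{(\ell)}$, there is a $c$-configuration at layer $\ell+1$ with a hub of strength $cA(|J|N)^{1/\alpha}/\sqrt N$.
\end{proposition}

\begin{proof}
Write $W=W^{(\ell)}=\sqrt{2/N}\,(\xi_{ik})$. Let $t=(|J|N/m)^{1/\alpha}$, with a constant $m$ to be chosen.

Fix a row $i$ and the configuration with hub $j$. Let $\cX_{ij}$ be the set of its inputs with $(Wh_x)_i\in[\delta_{\ell+1},2\delta_{\ell+1}]$. Since $(h_x)_j=0$, this set does not depend on $\xi_{ij}$. For each $x$, at least one sign of $\xi_{ij}$ gives the two terms in
\[
(Wu_x)_i=W_{ij}(u_x)_j+\sum_{k\ne j}W_{ik}(u_x)_k
\]
a nonnegative product. So there is a sign $\sigma_{ij}$, determined by the other entries of row $i$, that does this on a subset $\cX_{ij}'$ containing at least half of $\cX_{ij}$. Define the events
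\[
E_{ij}=\bigl\{|\cX_{ij}|\ge\ee^{\theta d/2},\ \sigma_{ij}\xi_{ij}\ge t\bigr\},\qquad E_i=\bigcup_{j\in J}E_{ij}.
\]

By Lemma~\ref{lem:window} and Assumption~\ref{ass:2}, $c_0t^{-\alpha}\le\PP(E_{ij})\le C_0t^{-\alpha}$, with constants independent of $m$. For $j\ne j'$, the event $E_{ij}\cap E_{ij'}$ requires two large entries, so it has probability at most $C_0^2t^{-2\alpha}$. Since $|J|t^{-\alpha}=m/N$, Bonferroni's inequalities give
\[
\frac{c_0m}{2N}\le\PP(E_i)\le\frac{C_0m}N
\]
for large $N$. The events $E_i$ depend on different rows. We choose $m$ so large that one of them occurs with probability at least $1-\varepsilon/2$.

On $E_i$, take the first $j$ for which $E_{ij}$ occurs, and mute neuron $i$. Conditionally on row $i$, apply Lemma~\ref{lem:layer} to $\cX_{ij}'$ and the other $N-1$ rows, with failure probability $\varepsilon/(2C_0m)$. The probability that some $E_i$ occurs and the corresponding application fails is at most $\varepsilon/2$. A successful application gives a configuration at layer $\ell+1$. Its muted neuron $i$ has positive preactivation, so
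\[
|(u_x^{(\ell+1)})_i|=|(Wu_x)_i|\ge\sqrt{2/N}\,tA.\qedhere
\]
\end{proof}

The second proposition turns one hub into many candidates for the next hub.

\begin{proposition}\label{prop:steer}
Let $1\le\ell\le L-2$, and suppose that there is a $\theta$-configuration at layer $\ell$ with a hub of strength $A$. With probability at least $1-\varepsilon$ over $W^{(\ell)}$ and $W^{(\ell+1)}$, each of at least $cN$ neurons of layer $\ell+2$ is a hub of strength $cA\sqrt{d/N}$ for some $c$-configuration at that layer.
\end{proposition}

\begin{proof}
Let $i$ be the hub. Write column $i$ of $W^{(\ell)}$ as $\sqrt{2/N}\,\zeta$, and let $W^\circ$ be $W^{(\ell)}$ with this column replaced by zero. Then $z_x^{(\ell+1)}=W^\circ h_x$ does not depend on $\zeta$.

Mute no neuron in layer $\ell+1$. Apply Lemma~\ref{lem:layer} to the columns other than $i$, with zero vectors in place of the $u_x$. With probability at least $1-\varepsilon/4$, we obtain a $\theta'$-configuration at layer $\ell+1$ whose input set $\cX'$ is determined by $W^\circ$. Any two of the matrices $D_x:=\Delta(z_x^{(\ell+1)})$, $x\in\cX'$, differ in at least $\theta'N$ places. Fix such a matrix $W^\circ$, and reduce $\cX'$ to $\lceil\ee^{\theta''d}\rceil$ elements, with a sufficiently small constant $\theta''\le\theta'$.

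Let $w_j$ be row $j$ of $W^{(\ell+1)}$, and put
\[
\cX_j=\bigl\{x\in\cX':\langle w_j,h_x^{(\ell+1)}\rangle\in[\delta_{\ell+2},2\delta_{\ell+2}]\bigr\}.
\]
Let $F_j$ be the event that $|\cX_j|\ge\ee^{\theta''d/2}$ and that any two of the vectors $D_xw_j$, $x\in\cX'$, differ by at least $N^{-1/2}$ in at least $c_1N$ coordinates. The first condition has probability bounded below by Lemma~\ref{lem:window}. Each entry of $w_j$ exceeds $N^{-1/2}$ in absolute value with constant probability. For small $c_1$ and $\theta''$, the second condition therefore holds w.h.p., by Chernoff's inequality and a union bound over pairs. Thus $\PP(F_j)\ge c_0$. The $F_j$ are independent, so w.h.p.\ at least $c_0N/2$ of them occur.

Condition on a row $w_j$ for which $F_j$ holds. For $x\in\cX_j$,
\[
(u_x^{(\ell+2)})_j=(u_x)_i\,\bigl(\langle\zeta,y_x\rangle+m_x\bigr),
\qquad y_x=\sqrt{2/N}\,D_xw_j,\quad m_x=\frac{\langle w_j,D_xW^\circ u_x\rangle}{(u_x)_i}.
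\]
The set $\cX_j$, the vectors $y_x$ and the numbers $m_x$ are all independent of $\zeta$. Apply Lemma~\ref{lem:select} with $a=1/N$ and failure probability $\eta:=c_0\varepsilon/32$. It yields at least $\ee^{cd}$ inputs in $\cX_j$ with
\[
|(u_x^{(\ell+2)})_j|\ge cA\sqrt{d/N}.
\]
This set of inputs is determined by $w_j$ and $\zeta$. Mute neuron $j$, and apply Lemma~\ref{lem:layer} to this set and the other rows of $W^{(\ell+1)}$, again with failure probability $\eta$. If both applications succeed, we have the desired configuration with hub $j$.

The expected number of $j$ for which $F_j$ occurs and an application fails is at most $2\eta N$. With probability at least $1-\varepsilon/4$, this number is at most $c_0N/4$. At least $c_0N/4$ neurons then remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $j\in[d]$, the hyperplane $\{x:x_j=0\}$ contains at least $\ee^{cd}$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Together with $v=e_j$, they form a $c$-configuration at layer $0$ with hub $j$ of strength $1$.

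We now construct a $c$-configuration at layer $L-1$ with strength $cM_L$. Each step is applied conditionally on the preceding matrices, with failure probability $\varepsilon/(L+2)$.

If $M_L=1$, we start from one of the configurations at layer $0$. Otherwise, $L\ge2$ and $\kappa_0>1$. Proposition~\ref{prop:jump} with $J=[d]$ then gives a hub of strength $c\kappa_0$ at layer $1$. If also $\kappa>1$, we apply Proposition~\ref{prop:steer} followed by Proposition~\ref{prop:jump}, and do so $k=\lfloor(L-2)/3\rfloor$ times. Each round advances three layers and multiplies the strength by
\[
c\,\sqrt{d/N}\cdot\frac{(cN\cdot N)^{1/\alpha}}{\sqrt N}\ge c'\kappa.
\]
The last hub lies in layer $1+3k\le L-1$. In all cases, we reach a configuration of strength $cM_L$ at a layer not beyond $L-1$.

Through all remaining hidden layers, up to and including layer $L$, we apply Lemma~\ref{lem:layer} without muting. By its property (3), each application loses only a constant factor in strength. The last application starts from strength $cM_L$ at layer $L-1$. By (3) again, any two of the resulting vectors $u_x^{(L)}$ differ by at least $cM_L/\sqrt N$ in at least $cN$ coordinates.

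Finally, apply Lemma~\ref{lem:select} with $\zeta=(W^{(L)})^T$, $y_x=u_x^{(L)}$ and $m_x=0$. It yields an input that is admissible in all layers and satisfies
\[
|W^{(L)}u_x^{(L)}|\ge c\sqrt d\,M_L.
\]
We have used at most $L+1$ steps, and the norm hypothesis of Lemma~\ref{lem:mute} holds w.h.p. That lemma completes the proof.
\end{proof}

\end{document}
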